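\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Jsel}{J^{\mathrm{sel}}}
\newcommand{\Jav}{J^{\mathrm{av}}_\mu}
\newcommand{\Jal}{J^{\mathrm{al}}_\mu}
\newcommand{\lal}{\ell^{\mathrm{al}}}

\title{Counterfactual Regret for Reflective Agents\\
with an Optimal Generation--Selection Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reflective agents generate new policies and must learn which of them to execute.
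Li et al.\ (2026) bound the counterfactual regret of such an agent from local
generation and deployment conditions. However, their bound pays for the whole
library in every generation episode, and its tightness was left open. In this
paper, we reduce the selection cost for $K$ policies, $E$ hidden episodes and $T$
tasks from order $\sqrt{EKT}$ to $\sqrt{KT\log(2E)}$. Specifically, with
generation coverage $\rho$, feedback probability $q$ and a hard budget of $B$
trials, we prove that the minimax joint cost of generation and selection is
\[
 \Theta\Bigl(\min\Bigl\{T,\ \Bigl(\frac{E\log(2E)}{q\rho}\Bigr)^{1/3}T^{2/3}
 +\frac{ET}{\rho B}\Bigr\}\Bigr),
\]
with universal constants. The logarithm is necessary. If coverage persists after
the first success, a second algorithm lowers the first term to
$\widetilde O(\sqrt{ET/(q\rho)})$, and a version of its guarantee holds without
any knowledge of the episodes or of the coverage.
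\end{abstract}

\section{Introduction}
A reflective agent with frozen weights improves by writing reusable policies,
called cards, and choosing among them on later tasks. The two activities compete.
Frequent generation shortens the wait for a useful card, but each additional card
must be evaluated through the agent's own task losses.

\citet[Theorem~11]{li2026} bound the counterfactual regret of the complete agent
by a transfer allowance, a generation term and a selection term. However, the
selection term multiplies the size of the library by the description length of the
comparator path, which grows with the number $E$ of generation episodes.
Restarting in each episode would avoid this product, but episodes depend on the
comparator and are not observed. That work also leaves open whether its terms are
jointly tight, and how to adapt to unknown coverage. We show that the product is
unnecessary and determine what replaces it.

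\paragraph{Contributions.}
Theorem~\ref{thm:main} sharpens the native guarantee, and
Table~\ref{tab:rates} compares the resulting rates.
\begin{enumerate}[leftmargin=*,nosep]
\item \emph{A logarithmic price for episodes.} Under the earlier reliability
condition, the factor $\sqrt E$ in the selection term becomes $\sqrt{\log(2E)}$.
No other logarithm appears.
\item \emph{A matching lower bound.} The resulting tradeoff is optimal up to
universal constants in $T,E,B,\rho$ and $q$ (Theorem~\ref{thm:minimax}). This
gives a necessary and sufficient condition for sublinear cost.
\item \emph{Faster and adaptive rates under persistent coverage.} If the generator
can succeed repeatedly in an episode, the exponent of $T$ drops from $2/3$ to
$1/2$. A single algorithm satisfies a bound for all coverage profiles at once.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Joint cost of generation and selection in the game of
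Section~\ref{sec:game}, with an ample budget. The first row evaluates the earlier
bound for Fixed Share on the retained library, with evenly spaced trials.}
\label{tab:rates}
\begin{tabular}{@{}llll@{}}
\toprule
Guarantee & Reliability & Order of the bound & Tightness\\\midrule
\citet{li2026} & one-shot & $(E^2T^2/(q\rho))^{1/3}$ or larger & \\
Theorem~\ref{thm:main}(a) & one-shot & $(E\log(2E)\,T^2/(q\rho))^{1/3}$ & up to constants\\
Theorem~\ref{thm:main}(b) & persistent & $\widetilde O(\sqrt{ET/(q\rho)})$ & up to a logarithm\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
EXP3.S tracks $E$ switches among $K$ arms with regret $\widetilde O(\sqrt{EKT})$
\citep{auer2002}, and \citet{zhang2026} attains this rate for unknown $E$ against
oblivious losses. For unrestricted switches the factor $\sqrt E$ cannot be avoided.
We use the fact that generation produces switches to newly arrived cards only.
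\citet{mourtada2017} studied such fresh switches under full information.
Sleeping-bandit bounds \citep{nguyen2024} allow arrivals but compare with one arm
at a time.

For stationary stochastic arms with an unknown fraction of optimal ones,
\citet{zhu2020} found the Pareto-optimal rates. \citet{suk2025} treat
non-stationary rewards with a regular reservoir of initial means. Our persistent
model allows history-dependent losses, a history-dependent generator and a
different coverage in each episode.

Several ingredients are borrowed. Algorithm~\ref{alg:age} uses the square-root
potential of \citet{audibert2009}, with arm-dependent scales as in
\citet{zimmert2021}. Its geometric resets resemble the interval covers of
\citet{daniely2015}, with arrivals counted in place of rounds.
Algorithm~\ref{alg:wealth} is related to weighted-entropy mirror descent
\citep{bubeck2017}. Random learning rates appear in \citet{zhang2026}, and the
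removal of bankrupt rules in \citet{baum1999}. The transfer from a reference
process to the native agent is that of \citet{li2026}.

\section{Model and reference algorithms}
\label{sec:model}
We recall the parts of the model of \citet{li2026} that the proofs use, and then
give two reference algorithms. Throughout, $E\ge1$ and
$L=\lfloor\log_2E\rfloor+1$, so that $E<2^L\le2E$.

\subsection{Counterfactual regret and feedback}
Task losses lie in $[0,1]$. For a complete procedure $\mu$, let $J_T(\mu)$ be its
expected total loss over $T$ tasks on its own history. The regret of the native
agent $A$ against a nonempty class $\mathcal M$ is
$R_T=J_T(A)-\inf_{\mu\in\mathcal M}J_T(\mu)$.

The analysis passes through a reference process with slots $r=1,\dots,N$, each
containing at most $b$ tasks. It starts with one card. Generation trials take place
between slots, and each registered outcome becomes a new \emph{entry}, even if it
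repeats an old card. Let $\cF_r$ be the information before the draw in slot $r$. It
may contain variables hidden from the algorithm, such as success labels. Each coin
of the algorithm is independent of everything that precedes it.

In slot $r$, entry $i$ has an $\cF_r$-measurable expected loss
$\ell_r(i)\in[0,b]$, and the algorithm draws $J_r\sim p_r$. Given $\cF_r$ and
$J_r=i$, a score is reported with known probability $q_r(i)\ge q>0$. A reported
score lies in $[0,b]$ and has conditional mean $\ell_r(i)$. Let $z_r$ be the score
times $q/(b\,q_r(J_r))$, or zero if there is no report. Then
\begin{equation}
 z_r\in[0,1],\qquad \E[z_r\mid\cF_r,J_r=i]=q\,\bar\ell_r(i),
 \qquad \bar\ell_r=\ell_r/b.
 \label{eq:feedback}
\end{equation}
Only~\eqref{eq:feedback} is used below. Put $\Jsel=\E\sum_r\ell_r(J_r)$. Each
comparator has nonnegative $\cF_r$-measurable aligned scores $\lal_r$, with total
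$\Jal=\E\sum_r\lal_r$.

\subsection{Selection along fresh paths}
\begin{definition}[Fresh path]
A fresh path starts at the initial entry and may move to another entry only at the
moment when that entry is registered. The entry $v_r$ held in slot $r$ must be
$\cF_r$-measurable.
\end{definition}

Suppose that at most $K$ entries are ever registered, including the initial one.
The \emph{age} of an entry is the number of entries registered after it. Put
$K_j=2^j\lceil K/2^{L-1}\rceil$ for $0\le j<L$. The \emph{level} of an entry is the
least $j$ such that its age is less than $K_j$. It exists because $K_{L-1}\ge K$.

Each entry carries two positive numbers $c_i,y_i$. With $w=\sqrt{qN/(8KL)}$, to
\emph{reset} an entry of level $j$ is to set
\begin{equation}
 y_i\gets LwK_j,\qquad c_i\gets Lw^2K_j.
 \label{eq:reset}
\end{equation}
To \emph{normalize} is to add to every $y_i$ the unique $s>-\min_iy_i$ for which
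$\sum_ic_i/(y_i+s)^2=1$.

\begin{algorithm}[ht]
\caption{Selection with Age Resets}
\label{alg:age}
\begin{algorithmic}[1]
\State Whenever an entry is registered or its level increases, reset it.
\For{$r=1,\dots,N$}
 \State Normalize, set $p_r(i)=c_i/y_i^2$, and draw $J_r\sim p_r$.
 \State Receive $z_r$ and set $y_{J_r}\gets y_{J_r}+z_r/p_r(J_r)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Fresh-path selection]
\label{thm:fresh}
For every adaptive registration schedule with at most $K$ entries, and every fresh
path with at most $E$ moves, Algorithm~\ref{alg:age} satisfies
\[
 \E\sum_{r=1}^N[\ell_r(J_r)-\ell_r(v_r)]\le6b\sqrt{KNL/q}.
\]
\end{theorem}
Old entries learn slowly, which keeps the total variance small. A path that holds
an entry until age $a$ pays in proportion to $K_0+a$, and these ages sum to at most
$K$. If $E$ is unknown, one can run the algorithm with $E=K$. The proof is in
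Appendix~\ref{app:fresh}.

\subsection{Selection with eviction}
The second algorithm also schedules the trials. Its inputs are an integer budget
$1\le B\le2qN$ and a probability vector $(\pi_j)_{j\ge0}$. Put $g=B/(2N)$ and
$\bar\eta=g/(4q)\le1/4$. Each live entry has a wealth $x_i>0$ and a fixed rate
$\eta_i\le\bar\eta$. Before each draw, $\sum_i\eta_ix_i=1$.

\begin{algorithm}[ht]
\caption{Selection with Wealth and Eviction}
\label{alg:wealth}
\begin{algorithmic}[1]
\State Give the initial entry rate $\bar\eta$ and wealth $1/\bar\eta$.
\For{$r=1,\dots,N$}
 \State Set $p_r(i)=\eta_ix_i$, draw $J_r\sim p_r$, and receive $z_r$.
 \State Set $x_i\gets(x_ie^{\eta_i\lambda}-z_r\one\{i=J_r\})_+$ for all $i$, with
 the least $\lambda\ge0$ giving $\sum_i\eta_ix_i=1$.
 \State Evict any entry with zero wealth.
 \State If fewer than $B$ trials have been made, make one with probability $g$.
 \If{a card is registered}
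  \State Draw $j\sim\pi$. Give the new entry wealth $1$ and rate $\bar\eta\pi_j2^{-j}$.
  \State Set $x_i\gets x_ie^{-\eta_is}$ for all $i$, with $s>0$ giving
  $\sum_i\eta_ix_i=1$.
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}
The values $\lambda$ and $s$ exist by continuity. The budget holds on every path.

\section{Counterfactual regret guarantees}
\label{sec:main}
We first isolate the part of the earlier bound that we keep, and then replace the
remainder.

\subsection{Regret decomposition and transfer}
Say that $A$ has \emph{transfer allowance} $W_T$ for a reference algorithm if, for
every $\mu\in\mathcal M$,
\begin{equation}
 [J_T(A)-\Jsel]+[\Jal-J_T(\mu)]\le W_T.
 \label{eq:transfer}
\end{equation}
The acquisition, alignment, response, representation and deployment conditions of
\citet[Theorem~11]{li2026} bound consecutive parts of these two differences. In
their notation, adding the bounds gives~\eqref{eq:transfer} with
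\[
 W_T=F+D_A+D_C+E_{\rm nf}+bS+h_{\rm resp}(\lceil T/b\rceil+N_b+S+2)
 +\kappa(B_A+B_C).
\]
We need only the sum. It follows from~\eqref{eq:transfer} that
\begin{equation}
 R_T\le W_T+\sup_{\mu\in\mathcal M}(\Jsel-\Jal).
 \label{eq:core}
\end{equation}

\subsection{Generation reliability and the main guarantee}
Episodes and success labels may depend on the comparator, and the algorithm sees
neither. A successful card is always registered. Other cards may be registered too.

\begin{definition}[One-shot reliability]
\label{def:once}
The tasks are divided into $E$ successive episodes. Episode $e$ has a delay of
$\tau_e$ tasks, during which $k_e$ trials are made, followed by $n_e$ further
tasks. Until the episode has a success, each trial succeeds with conditional
probability at least $\rho_e$. Let $\xi_e$ indicate that all its trials fail. The
available path moves to the first success of each episode and otherwise stays
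where it is. Given the trial outcomes, its expected excess loss per task over the
aligned score is at most $1$ during the delay and at most $\delta_e+\xi_e$
afterwards.
\end{definition}
This is the local generation reliability of \citet{li2026}. They ask that the
successful card support an available path, and we take that path to execute the
card. With
\[
 G_T=\sum_{e=1}^E\{\tau_e+n_e[\delta_e+(1-\rho_e)^{k_e}]\},
\]
their main theorem gives
\begin{equation}
 R_T\le W_T+G_T+C/\eta+\eta bV/2.
 \label{eq:old}
\end{equation}
Here $C$ bounds the code length of the available path under exponential weights,
and $bV$ bounds the cumulative second moment of the loss estimates.

\begin{definition}[Persistent reliability]
\label{def:pers}
The slots are divided into at most $E$ successive episodes, and the episode of slot
$r$ is $\cF_r$-measurable. A trial may follow any slot. Every trial following a
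slot of episode $e$ succeeds with conditional probability at least $\rho_e>0$. Each
such success $i$ satisfies $\ell_r(i)\le\lal_r+\delta_eu_r$ in all later slots of
that episode. Here $\delta_e\ge0$, and $u_r$ is the $\cF_r$-measurable number of
tasks in slot $r$. Let $n_e$ be the expected number of tasks in episode $e$.
\end{definition}
This condition is stronger in two ways. Coverage continues after a success, and
quality holds on every history.

\begin{theorem}[Sharpened native guarantee]
\label{thm:main}
Let all parameters below be deterministic and uniform over $\mathcal M$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that one-shot reliability holds with at most $K$ entries, and that
$A$ has transfer allowance $W_T$ for Algorithm~\ref{alg:age}. Then
\begin{equation}
 R_T\le W_T+G_T+6b\sqrt{\frac{KN(\lfloor\log_2E\rfloor+1)}q}.
 \label{eq:maina}
\end{equation}
\item Suppose that persistent reliability holds, and that $A$ has transfer
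allowance $W_T$ for Algorithm~\ref{alg:wealth}. If each
$\theta_e=\max\{\pi_j2^{-j}:2^{-j}\le\rho_e\}$ is positive, then
\begin{equation}
 R_T\le W_T+\sum_{e=1}^En_e\delta_e+\frac{2bB}q
 +\frac{13bN}B\sum_{e=1}^E\frac1{\theta_e}\log\frac{16qN}{B\theta_e}.
 \label{eq:mainb}
\end{equation}
\end{enumerate}
\end{theorem}
Appendices~\ref{app:fresh} and~\ref{app:wealth} prove the two parts. As
in~\eqref{eq:old}, the native controller need not run the reference algorithm. The
allowance must, however, be established for the new reference. An agent known only
to imitate Fixed Share does not inherit the better rate.

\paragraph{Comparison with the earlier bound.}
Let $K>2E$ distinct cards arrive at an even pace, and let $q_r(i)=q$. The moment
lemma of \citet{li2026} then gives $bV$ of order $b^2KN/q$. There are at least
$2^E$ fresh paths, and their Fixed-Share masses sum to at most one, so a uniform
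code bound has $C\ge E\log2$. The last two terms of~\eqref{eq:old} are therefore at
least of order $b\sqrt{EKN/q}$ for every $\eta$. Bound~\eqref{eq:maina} saves a
factor of order $\sqrt{E/\log(2E)}$.

\paragraph{Unknown coverage.}
If a lower bound $\rho$ on all $\rho_e$ is known, a point mass $\pi$ gives
$\theta_e\ge\rho/2$. Otherwise take $\pi_j=1/((j+1)(j+2))$. The choice
$j=\lceil\log_2(1/\rho_e)\rceil$ shows that
$1/\theta_e\le2\rho_e^{-1}\log_2^2(8/\rho_e)$. Algorithm~\ref{alg:wealth} then
depends only on $N,B,b,q$, so~\eqref{eq:mainb} holds for all valid episodes and
tolerances simultaneously. If $\rho_e(\delta)$ is the coverage at tolerance
$\delta$, this gives
\[
 R_T\le W_T+\frac{2bB}q+\sum_e\inf_{\delta\ge0}
 \Bigl\{n_e\delta+\widetilde O\Bigl(\frac{bN}{B\rho_e(\delta)}\Bigr)\Bigr\}.
\]
For persistent generators, this addresses the adaptation question raised by
\citet{li2026}. With one episode and $b=q=1$, the bound has the shape
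$B+T/(B\rho)$ that \citet{zhu2020} proved Pareto optimal for stationary arms.

\paragraph{A concrete native instance.}
An agent that runs Algorithm~\ref{alg:age} itself needs no assumed allowance. Let
it execute one card per task in an arbitrary causal environment. It may make trials
between tasks, and the total loss of each block of tasks is reported independently
with probability $q$. Let $m_t^\mu$ be the expected loss of $\mu$ on task $t$ along
its own history.

\begin{corollary}[Responsive environments]
\label{cor:responsive}
Let $h\ge1$ and $\delta\ge0$. Suppose that, for each $\mu\in\mathcal M$, the horizon
splits into at most $E$ intervals with two properties. Until one succeeds, each
trial inside an interval succeeds with conditional probability at least $\rho$.
From any later history, running that first success on a block $I$ of the interval
has conditional expected loss at most $h+\sum_{t\in I}(m_t^\mu+\delta)$. Put
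$\gamma=(hEL/(q\rho T))^{1/4}$. Then an agent that does not know the intervals, and
makes at most $E/(\rho\gamma)$ trials, achieves $R_T\le T(\delta+27\gamma)$.
\end{corollary}

\section{Matching bounds under paid generation}
\label{sec:game}
\subsection{The hidden-episode game}
The following game isolates the term $\Jsel-\Jal$ in~\eqref{eq:core} for $b=1$ and
$\delta_e=0$. The learner controls both generation and selection. The library
starts with one card, and round $t=1,\dots,T$ has three steps.
\begin{enumerate}[leftmargin=*,nosep]
\item The environment may open a new episode, which closes the previous one. It
chooses mean losses $\ell_t(i)\in[0,1]$ and a benchmark $a_t\in[0,1]$. These choices
are hidden and may depend on the past.
\item The learner plays a card $J_t$. With probability $q$ it sees a Bernoulli
sample of mean $\ell_t(J_t)$.
\item The learner may make one trial. This adds a new card, which the environment
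secretly marks as a success or a failure.
\end{enumerate}
At most $E$ episodes and $B$ trials are allowed. Regret is
$\E\sum_t(\ell_t(J_t)-a_t)$.

In the \emph{one-shot} game, a trial succeeds with conditional probability at least
$\rho$ while the open episode has no success. After its first success $v$, the
benchmark obeys $a_t\ge\ell_t(v)$ until the episode closes. Before the first
episode, this constraint applies to the initial card. In the \emph{persistent}
game, the first episode opens in round one, the probability bound applies to every
trial, and the constraint applies to every success of the open episode. Write
$\mathcal R_{\rm once}$ and $\mathcal R_{\rm pers}$ for the minimax regrets.

\begin{theorem}[Minimax cost of generation and selection]
\label{thm:minimax}
There are universal constants $c,c'>0$ such that the following holds for all
integers $E,B\ge1$ and $T\ge2E$, and all $\rho,q\in(0,1]$. Put
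\[
 Q_1=\min\Bigl\{T,\Bigl(\frac{EL}{q\rho}\Bigr)^{1/3}T^{2/3}+\frac{ET}{\rho B}\Bigr\},
 \qquad
 Q_2=\min\Bigl\{T,\sqrt{\frac{ET}{q\rho}}+\frac{ET}{\rho B}\Bigr\}.
\]
Then $cQ_1\le\mathcal R_{\rm once}\le14Q_1$. If $E\ge2$ and $\rho\le1/2$, then also
$cQ_2\le\mathcal R_{\rm pers}\le c'Q_2\log T$.
\end{theorem}

\subsection{Proof outline and sublinear regimes}
A learner that generates rarely is slow to respond to a hidden episode. A learner
that generates often must watch cards of $L$ different age scales. The lower
construction hides a slightly better card at each node of a binary tree over time,
and withdraws its advantage once it has been played a set number of times. Each
play informs only one node, so some depth of the tree receives at most a $1/L$
share of the plays. The benchmark follows the hidden cards at that depth.
Appendix~\ref{app:game} gives the proof.

\begin{corollary}[Exact learnability threshold]
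Along any family of one-shot games with $T\ge2E$, we have
$\mathcal R_{\rm once}/T\to0$ if and only if $E\log(2E)/(q\rho T)\to0$ and
$E/(\rho B)\to0$.
\end{corollary}
This is immediate from Theorem~\ref{thm:minimax}. In comparison, $K$ evenly spaced
trials incur a delay of order $ET/(\rho K)$. Adding the earlier selection term
$\sqrt{EKT/q}$ and optimizing over $K$ gives the first row of
Table~\ref{tab:rates}, which is sublinear only if $E^2=o(q\rho T)$.

\section{Conclusion}
Hidden generation episodes raise the cost of selection by a factor of only
$\sqrt{\log(2E)}$, and the resulting tradeoff with generation is minimax optimal.
Improving on its $T^{2/3}$ rate requires more from the generator, and persistent
coverage suffices.

The lower bounds concern generation and selection with history-dependent reference
losses. We do not claim that the transfer allowance or
Corollary~\ref{cor:responsive} is optimal. Indeed, holding one arm per block loses
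a logarithmic factor already for switching costs \citep{gan2026}. Our bounds for
the persistent game differ by a logarithm. The proofs have not been formalized in
Lean.

\appendix
\section{Fresh-path selection and its native consequences}
\label{app:fresh}
\subsection{Proof of Theorem~\ref{thm:fresh}}
Let $v$ be the entry currently held by the path, and define
\[
 \Phi=y_v+\sum_i\frac{c_i}{y_i}\ge0.
\]
Set $\Phi=0$ before the initial entry is registered. We follow $\Phi$ through the
three kinds of operation.

\paragraph{Step 1. Normalization.}
The function $s\mapsto y_v+s+\sum_ic_i/(y_i+s)$ is convex on $s>-\min_iy_i$. Its
derivative is $1-\sum_ic_i/(y_i+s)^2$. Normalization selects its minimizer, and so
does not increase $\Phi$.

\paragraph{Step 2. Resets and moves.}
By~\eqref{eq:reset}, a reset increases $\sum_ic_i/y_i$ by at most $w$. Each entry
is reset at most $L$ times, so these increases total at most $KLw$.

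The term $y_v$ also changes when the held entry is reset or the path moves. Because
the path is fresh, in both cases its new value is $LwK_j$, where $j$ is the level
of the held entry. The increase is at most this value.

Consider an entry that is held until age $a$ and reaches level $j$ while held. If
$j\ge1$, then $a\ge K_{j-1}$, so $K_0+\dots+K_j\le4K_{j-1}\le4a$. In all cases this
sum is at most $K_0+4a$. The final ages of the held entries count disjoint sets of
registrations, so they sum to at most $K$. The number $H$ of held entries is at most
$\min\{E+1,K\}\le\min\{2^L,K\}$. Hence $HK_0\le HK/2^{L-1}+H\le3K$. The increases
of $y_v$ therefore total at most $7KLw$. Altogether, resets and moves add at most
$8KLw$ to $\Phi$.

\paragraph{Step 3. Feedback.}
Drop the slot index. For $y>0$ and $t\ge0$ we have
$1/(y+t)\le1/y-t/y^2+t^2/y^3$. Apply this with $y=y_J$ and $t=z/p(J)$, and use
$p(J)=c_J/y_J^2$. The update increases $\Phi$ by at most
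\[
 D=\frac{z\one\{J=v\}}{p(v)}-z+\frac{z^2}{p(J)y_J}.
\]
By~\eqref{eq:feedback}, $\E[z^2\mid\cF,J=i]\le q$. Since $v$ is $\cF$-measurable,
\[
 \E[D\mid\cF]\le q\bar\ell(v)-q\langle p,\bar\ell\rangle+q\sum_i\frac1{y_i}.
\]
At most $K_j$ entries have level $j$, so
$\sum_i1/c_i\le\sum_{j<L}K_j/(Lw^2K_j)=w^{-2}$. Cauchy--Schwarz gives
$\sum_i1/y_i=\sum_i\sqrt{p(i)/c_i}\le1/w$. In particular, all three terms of $D$
are integrable.

\paragraph{Step 4. Summation.}
The final potential is nonnegative, so $0\le8KLw+\sum_rD_r$ on every path. Taking
expectations gives
\[
 \frac qb\,\E\sum_r[\ell_r(J_r)-\ell_r(v_r)]\le8KLw+\frac{qN}w=\sqrt{32qKNL}.
\]
The theorem follows because $\sqrt{32}<6$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Fix $\mu$, and let $\Jav=\E\sum_r\ell_r(v_r)$ for the available path of
Definition~\ref{def:once}. This path is fresh and moves at most $E$ times. By
Theorem~\ref{thm:fresh}, $\Jsel-\Jav\le6b\sqrt{KNL/q}$. As in \citet{li2026},
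conditioning on one trial at a time gives $\PP(\xi_e=1)\le(1-\rho_e)^{k_e}$.
Summing the per-task gaps gives $\Jav-\Jal\le G_T$. Substitute both bounds
in~\eqref{eq:core}.\qed

\subsection{Proof of Corollary~\ref{cor:responsive}}
Assume $\gamma\le1$, since otherwise the claim is trivial. Following
\citet{arora2012}, hold each card for a block of $b=\lceil h/\gamma\rceil$ tasks.
We have $h/\gamma=\gamma^3q\rho T/(EL)\le T$. Hence $b\le\min\{T,2h/\gamma\}$, and
$N=\lceil T/b\rceil$ satisfies $T\le bN\le2T$. Also
\[
 \frac{\rho\gamma N}E\ge\frac{\rho\gamma^2T}{2hE}=\frac L{2q\gamma^2}\ge\frac12,
 \qquad\text{so}\qquad
 s:=\Bigl\lceil\frac{\rho\gamma N}E\Bigr\rceil\le\frac{2\rho\gamma N}E.
\]
Make a trial after every $s$ blocks. This uses at most $E/(\rho\gamma)$ trials. Run
Algorithm~\ref{alg:age} with $K=\lfloor E/(\rho\gamma)\rfloor+1\le2E/(\rho\gamma)$.

Let $\ell_r(i)$ be the conditional expected loss of running $i$ in block $r$, and
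let $\lal_r$ be the sum of $m_t^\mu$ over that block. Then $\Jsel=J_T(A)$ and
$\Jal=J_T(\mu)$, so $W_T=0$. Against the path of first successes,
Theorem~\ref{thm:fresh} gives a selection cost of at most
$6\sqrt8\,\gamma T\le17\gamma T$.

Let $f$ count the failures in an interval before its first success or its end. Then
$\PP(f\ge j)\le(1-\rho)^j$, so $\E(f+1)\le1/\rho$. At most $s(f+1)$ blocks inside
the interval are spent waiting. The expected number of waiting blocks is thus at
most $Es/\rho\le2\gamma N$. Fewer than $E\le2\gamma N$ blocks meet more than one
interval. These two kinds of block cost at most $4\gamma Nb\le8\gamma T$. On the
other blocks, the path exceeds the aligned score by at most
$hN+T\delta\le2\gamma T+T\delta$ in total. Adding the three costs proves the
claim.\qed

\section{Persistent generation and the wealth potential}
\label{app:wealth}
This appendix proves Theorem~\ref{thm:main}(b). Fix $\mu$. Let $\sigma$ be the slot
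followed by the $B$th trial, or $N$ if there is none. The event $\{r\le\sigma\}$
belongs to $\cF_r$.

Consider a slot $r\le\sigma$ in episode $e$. Put $\eta=\bar\eta\theta_e$ and
$a_r=(\lal_r+\delta_eu_r)/b\ge0$. Call a live entry \emph{good} if it is a success
of this episode and has rate $\eta$. Good entries have $\bar\ell_r(i)\le a_r$. Let
$X$ be their total wealth, and define
\[
 U=X+2,\qquad Z=\sum_ix_i,\qquad
 \Psi=\frac1\eta\log\frac U2-\frac{3q}U-Z.
\]
Primes denote values after the feedback update and before the trial. In Steps~1
and~2, expectations are conditional on $\cF_r$ and the slot index is dropped.

\paragraph{Step 1. Total wealth.}
Let $d=(z-x_Je^{\eta_J\lambda})_+\le1$ be the unpaid part of the charge. It is
positive only if $J$ is evicted. The equation for $\lambda$ reads
\begin{equation}
 \sum_ip(i)e^{\eta_i\lambda}=1+\eta_J(z-d)\le1+\eta_Jz.
 \label{eq:lambda}
\end{equation}
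Since $e^t\ge1+t$, it gives $\lambda\sum_ip(i)\eta_i\le\eta_Jz$.
By~\eqref{eq:feedback}, $\E[\eta_Jz]\le q\sum_ip(i)\eta_i$, so $\E\lambda\le q$.
Since $e^t-1\le te^t$, equation~\eqref{eq:lambda} also gives
$Z'-Z\le(1+\bar\eta)\lambda-z+d$. Hence
\begin{equation}
 \E[Z'-Z]\le\E\lambda+q\bar\eta-q\langle p,\bar\ell\rangle+\E d.
 \label{eq:total}
\end{equation}

\paragraph{Step 2. Good wealth.}
Let $\zeta=z\one\{J\text{ is good}\}$. Then
$U'\ge Xe^{\eta\lambda}+2-\zeta\ge(Xe^{\eta\lambda}+2)(1-\zeta/U)$. Convexity in
$\lambda$ gives $\log(Xe^{\eta\lambda}+2)\ge\log U+\eta\lambda X/U$. Moreover,
$\log(1-t)\ge-t-t^2$ on $[0,1/2]$, and $\zeta^2\le\zeta$. Therefore
\[
 \log U'-\log U\ge\eta\lambda\Bigl(1-\frac2U\Bigr)-\frac\zeta U-\frac\zeta{U^2}.
\]
Good entries have total probability $\eta X\le\eta U$, so
$\E\zeta\le q\eta U\min\{a,1\}$. Together with $\E\lambda\le q$, this yields
$\eta^{-1}\E[\log U'-\log U]\ge\E\lambda-qa-3q/U$. Subtracting~\eqref{eq:total}
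gives
\begin{equation}
 \E\Bigl[\frac1\eta\log\frac{U'}2-Z'\Bigr]
 \ge\Psi+q(\langle p,\bar\ell\rangle-a)-q\bar\eta-\E d.
 \label{eq:settle}
\end{equation}

\paragraph{Step 3. Generation.}
Condition on everything before the trial coin. An entry is added with probability
at most $g$, and it raises $Z$ by one. If $j$ attains the maximum defining
$\theta_e$, a good entry is added with probability at least
$g\rho_e\pi_j\ge g\theta_e=4q\eta$. Such an entry raises the first term of $\Psi$ by
\[
 \frac1\eta\log\Bigl(1+\frac1{U'}\Bigr)
 \ge\frac1\eta\Bigl(\frac1{U'}-\frac1{2U'^2}\Bigr)\ge\frac3{4\eta U'}.
\]
The expected gain is at least $3q/U'$. It cancels the second term of $\Psi$, which
is at least $-3q/U'$ after the addition.

During the rescaling $x_i\mapsto x_ie^{-\eta_is}$ we have $\sum_i\eta_ix_i\ge1$.
Consequently
\[
 \frac{d\Psi}{ds}=-\frac XU-\frac{3q\eta X}{U^2}+\sum_i\eta_ix_i
 \ge\frac{2-3q\eta}U\ge0.
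\]
Let $\Psi_r$ and $\Psi_r^+$ be the values before the draw and after this rescaling,
both computed for episode $e$. Combining the above with~\eqref{eq:settle} gives
\begin{equation}
 q(\langle p_r,\bar\ell_r\rangle-a_r)
 \le\E[\Psi_r^+-\Psi_r+d_r\mid\cF_r]+q\bar\eta+g.
 \label{eq:step}
\end{equation}

\paragraph{Step 4. Summation.}
An episode starts with $U=2$, and $X\le1/\eta$ after every rescaling. Since
$\eta\le1/4$, the first two terms of $\Psi$ increase over an episode by at most
\[
 \frac1\eta\log\Bigl(1+\frac1{2\eta}\Bigr)+\frac32\le\frac1\eta\log\frac2\eta.
\]
The term $-Z$ telescopes across episodes and increases by at most $1/\bar\eta$. At
least one entry is always live, so evictions do not outnumber additions. Thus
$\E\sum_rd_r\le gN=B/2$. Sum~\eqref{eq:step} over $r\le\sigma$, divide by $q$, and
substitute $\bar\eta=B/(8qN)$ to obtain
\begin{equation}
 \E\sum_{r\le\sigma}(\bar\ell_r(J_r)-a_r)
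 \le\frac{8N}B\sum_e\frac1{\theta_e}\log\frac{16qN}{B\theta_e}
 +\frac{8N}B+\frac{9B}{8q}.
 \label{eq:sum}
\end{equation}

\paragraph{Step 5. The hard budget.}
Toss the trial coin in all $N$ slots, and let $H$ be the number of heads. The number
of heads after slot $\sigma$ is $(H-B)_+$, so $g\,\E(N-\sigma)=\E(H-B)_+$. Apply
$(y-t)_+\le y^2/(4t)$ with $y=H-gN$ and $t=gN$. This gives $\E(H-B)_+\le1/4$, and
hence $\E(N-\sigma)\le N/(2B)$. Each slot after $\sigma$ adds at most one to the
left side of~\eqref{eq:sum}.

Every logarithm in~\eqref{eq:sum} is at least $\log8>2$. The extra $8.5N/B$ is
therefore absorbed by raising the first coefficient from $8$ to $13$. Multiply by
$b$, use $b\,\E\sum_ra_r=\Jal+\sum_en_e\delta_e$, and apply~\eqref{eq:core}.\qed

\section{Upper and lower bounds for the hidden-episode game}
\label{app:game}
This appendix proves Theorem~\ref{thm:minimax}. Put
$\gamma=\min\{1,(EL/(q\rho T))^{1/3}\}$.

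\subsection{Upper bounds}
Regret never exceeds $T$, so in the one-shot game we may assume $\gamma<1$. Let
$B'=\min\{B,\lceil E/(\rho\gamma)\rceil\}$. Since $E/(\rho\gamma)=\gamma^2qT/L\le T$,
we have $B'\le T$. Make a trial after every $s=\lceil T/B'\rceil\le2T/B'$ rounds,
and run Algorithm~\ref{alg:age} with $K=B'+1\le4E/(\rho\gamma)$.

The path of first successes has $\ell_t(v_t)\le a_t$, except while an episode waits
for its first success. As in the proof of Corollary~\ref{cor:responsive}, the
expected wait is at most $s/\rho$ per episode. Theorem~\ref{thm:fresh} gives
\[
 \mathcal R_{\rm once}\le6\sqrt{KTL/q}+\frac{2ET}{\rho B'}
 \le12\gamma T+2\gamma T+\frac{2ET}{\rho B}.
\]

In the persistent game we may assume $E<q\rho T$. Then $1\le\sqrt{qET/\rho}\le qT$.
Run Algorithm~\ref{alg:wealth} with budget
$\min\{B,\lceil\sqrt{qET/\rho}\,\rceil\}\le2qT$, and with $\pi$ concentrated at
$\lceil\log_2(1/\rho)\rceil$. In~\eqref{eq:mainb} we have $\theta_e\ge\rho/2$, and
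the logarithm is at most $\log(32T^2)$. This proves the second upper bound.

\subsection{The cost of rare trials}
In the next two subsections all mean losses are at most $1/2$, and the rule that
sets them ignores episodes and marks. The law of the play is therefore the same for
every choice of episodes, marks and benchmark. Before the first episode we take
$a_t=1/2$, which will be the loss of the initial card. Call $\sum_t(1/2-a_t)$ the
\emph{benchmark gain} and $\sum_t(1/2-\ell_t(J_t))$ the \emph{learner gain}. Regret
is the expectation of their difference.

\begin{lemma}[Waiting for a success]
\label{lem:wait}
Fix disjoint intervals of $n$ rounds and a real $k\ge1/\rho$. Open an episode at an
independent uniform round of each interval. Mark trials as successes independently
with probability $\rho$. Set $a_t=0$ while the open episode has no success, and
$a_t=\ell_t(v)$ after its first success $v$. Then no round has negative benchmark
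gain. Conditionally on the play, an interval containing at most $k$ trials has
expected benchmark gain at least $n/(16\rho k)$.
\end{lemma}
\begin{proof}
The first claim holds because $a_t\le1/2$. Let $\Delta=\lfloor n/(4\rho k)\rfloor$,
and let $s$ be the opening round. The probability that $s$ is among the last
$\Delta$ rounds of the interval is $\Delta/n\le1/4$. The expected number of the
interval's successful trials in rounds $s,\dots,s+\Delta-1$ is at most
$\rho k\Delta/n\le1/4$. So with probability at least $1/2$, the rounds
$s,\dots,s+\Delta$ lie in the interval and have $a_t=0$. The expected gain is at
least $(\Delta+1)/4$.
\end{proof}

Set all losses to $1/2$. Take $E$ intervals of length $\lfloor T/E\rfloor$, and let
$k=\max\{2B/E,1/\rho\}$. At least half of the intervals contain at most $k$ trials,
and the learner gain is zero. Lemma~\ref{lem:wait} gives
\begin{equation}
 \mathcal R_{\rm once}\ge\frac T{64\rho k}
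 =\frac1{64}\min\Bigl\{T,\frac{ET}{2\rho B}\Bigr\}.
 \label{eq:budget}
\end{equation}

\subsection{The tree construction}
Fix a learner. We show that some environment gives it regret at least a constant
times $\gamma T$. Together with~\eqref{eq:budget}, this proves
$\mathcal R_{\rm once}\ge cQ_1$.

\paragraph{Step 1. Losses.}
Let $M=2^L\le2E$ and $n=\lfloor T/M\rfloor\ge1$, so that $Mn\ge T/2$. Put
\[
 k=\Bigl\lceil\frac{4000}{\rho\gamma}\Bigr\rceil,\qquad
 m=\Bigl\lceil\frac{100T}{kML}\Bigr\rceil,\qquad
 \epsilon=10^{-6}\gamma\,\one\{n\ge k\}.
\]
Split the first $Mn$ rounds into $M$ intervals of length $n$. They form, in order,
the leaves of a complete binary tree whose internal nodes have depths
$0,\dots,L-1$. For $j\le k$, the $j$th card generated in leaf $I$ has label $(I,j)$.
A leaf is \emph{sparse} if it contains fewer than $k$ trials.

For each internal node $u$, draw an independent label $\chi_u$ uniformly from the
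pairs $(I,j)$ with $I$ below the left child of $u$ and $j\le k$. A \emph{$u$-play}
is a play, in a round below the right child of $u$, of a card generated below its
left child. In rounds below the right child, the card labelled $\chi_u$, if it
exists, has mean loss $1/2-\epsilon$ until it has received $m$ $u$-plays. All other
mean losses are $1/2$.

A play is a $u$-play for at most one node, namely the lowest common ancestor of the
two leaves involved. If $N_u$ counts the $u$-plays, it follows that
$\sum_uN_u\le T$. When $\epsilon>0$ we have $M\le T/k$. Hence the learner gain is at
most
\begin{equation}
 \epsilon mM\le\epsilon\Bigl(\frac{100T}k+M\Bigr)\le\frac{101\epsilon T}k.
 \label{eq:learner}
\end{equation}

\paragraph{Step 2. Many sparse leaves.}
Suppose that the expected number of sparse leaves exceeds $M/10$. Then it exceeds
$M/20$ among the even leaves or among the odd leaves. Apply Lemma~\ref{lem:wait} to
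those $M/2\le E$ leaves. By~\eqref{eq:learner}, the regret is at least
\[
 \frac M{20}\cdot\frac n{16\rho k}-\frac{101\epsilon T}k
 \ge\frac T{1280\rho k}\ge\frac{\gamma T}{1280\cdot4001}.
\]
From now on, suppose that the expected number of sparse leaves is at most $M/10$.
Some leaf can then contain $k$ trials, so $n\ge k$ and $\epsilon=10^{-6}\gamma$.

\paragraph{Step 3. A neglected depth.}
Choose a depth $d$ whose nodes satisfy $\sum_u\E N_u\le T/L$. Each of its $2^d$
nodes has $\nu=kM/2^{d+1}$ possible labels. We bound the probabilities of three
events, averaged over these nodes.

First, the card $\chi_u$ may not exist. The label $\chi_u$ is independent of the
play up to the end of the left child of $u$. This event therefore has probability
at most the expected fraction of sparse leaves below that child. The left children
together contain $M/2$ leaves, so the average probability is at most $1/5$.

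Second, we may have $N_u>\nu m/10$. By Markov's inequality, the average probability
is at most
\[
 \frac{10}{2^d\nu m}\cdot\frac TL=\frac{20T}{kMmL}\le\frac15.
\]

Third, let $D_i$ be the event that the card labelled $i$ receives at least $m$ of
the first $\lfloor\nu m/10\rfloor$ $u$-plays. We bound $\PP(D_{\chi_u})$. Condition
on the labels of all other nodes. Let $\PP_i$ be the law of the learner's
transcript when $\chi_u=i$, and let $\PP_0$ be its law when node $u$ lowers no loss.
At most $\nu/10$ of the events $D_i$ can occur together, so
$\nu^{-1}\sum_i\PP_0(D_i)\le1/10$.

On any history, the observation laws under $\PP_0$ and $\PP_i$ differ in at most $m$
rounds. In each such round their relative entropy is
$-\frac q2\log(1-4\epsilon^2)\le4q\epsilon^2$. Since $M\ge E$ and
$\gamma^3\le EL/(q\rho T)$,
\[
 qm\le1+\frac{q\rho\gamma T}{40EL}\le\frac2{\gamma^2}.
\]
The chain rule and Pinsker's inequality give
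$\PP_i(D_i)-\PP_0(D_i)\le\sqrt{2qm\epsilon^2}\le1/10$. Thus
$\PP(D_{\chi_u})\le1/5$.

With average probability at least $2/5$, none of the three events occurs. In that
case the card $\chi_u$ exists and receives fewer than $m$ $u$-plays. It then has
mean loss $1/2-\epsilon$ throughout the right child of $u$.

\paragraph{Step 4. The benchmark.}
For each node $u$ of depth $d$, write $\chi_u=(I,j)$. Open an episode at the first
round of $I$ that is preceded by exactly $j-1$ trials in $I$, if there is one. Mark
every trial as a success. Set $a_t=1/2$ while the open episode has no success, and
$a_t=\ell_t(v)$ after its first success $v$. This is a legal one-shot environment
with at most $2^d\le E$ episodes, and $a_t\le1/2$ in every round.

If the card $\chi_u$ exists, it is the first success of the episode of $u$. That
episode stays open through the last round below $u$. The right children of the
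nodes of depth $d$ cover $Mn/2$ rounds and have equal lengths. By Step~3, the
expected benchmark gain is at least $\frac25\epsilon Mn/2\ge\epsilon T/10$.
By~\eqref{eq:learner} and $k\ge4000$, the regret is at least $\epsilon T/20$. This
completes the one-shot lower bound.

\subsection{The persistent lower bound}
In the construction for~\eqref{eq:budget} all cards have the same loss. It becomes
a legal persistent environment if we use $E-1$ intervals and precede their episodes
by an initial episode with $a_t=1/2$. Since $E-1\ge E/2$, this gives
$\mathcal R_{\rm pers}\ge c\min\{T,ET/(\rho B)\}$.

For the other term we use a standard bound in the form proved by
\citet[Appendix~F.1]{li2026}, following \citet{auer2002}. For $k\ge2$ arms, $n$
rounds and observation probability $q$, there is $\epsilon\le1/4$ with the following
property. If a uniformly chosen arm has Bernoulli mean $1/2-\epsilon$ and the others
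have mean $1/2$, then every learner has expected regret at least
$\min\{n,\sqrt{kn/q}\}/32$ against the chosen arm.

Take $k=\lfloor1/\rho\rfloor$ and $E$ episodes of $n=\lfloor T/E\rfloor$ rounds,
with independently chosen arms. The initial card copies arm one. Each trial copies
a uniform arm, and succeeds if this is the chosen arm of the episode. Set
$a_t=1/2-\epsilon$. In any leftover rounds, set all losses and the benchmark to
$1/2$. This environment is persistent, and a $k$-armed learner can simulate any
learner in it. Summing over episodes gives
$\mathcal R_{\rm pers}\ge c\min\{T,\sqrt{ET/(q\rho)}\}$. The larger of the two lower
bounds is at least a constant times $Q_2$.\qed

\end{document}
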